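# How Smoothness Determines the Minimax Rate of High-dimensional Parameter Transfer

Claude

*Autonomous unpublished manuscript*

## Abstract

A sparse M-estimator for a single task needs restricted strong convexity but no smoothness. The transfer theory of He, Sun, Liu and Li (2026) also assumes restricted smoothness, and asks whether such conditions can be relaxed. We show that smoothness cannot be dropped without changing the rate. For convex losses with coordinatewise sub-Gaussian gradients, we determine the minimax squared error up to constants, including its dependence on the source and target smoothness constants $L_S,L_T\in[2,\infty]$. The result covers large dimension $p$, sparsity $2\le s\le p^{1-\eta}$, at most $p$ sources, and samples of size at least a constant times $s\log p$. The rate has two terms absent from the known lower bound, and each can exceed that bound by a polynomial factor. One is caused by the target loss alone and occurs with a single source and standard Gaussian noise. Every global solution of the TransMission program attains the rate when tuned with knowledge of the sparsity, the contrast size and $L_S$. Up to logarithms, both new terms also occur in misspecified median regression with bounded data.

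**Keywords:** transfer learning, minimax lower bound, regularized M-estimator, restricted smoothness, sparsity.

## 1. Introduction

In parameter transfer, an $s$-sparse target parameter in $\mathbb R^p$ is estimated from $n_T$ target observations and $K$ source samples of size $n_S$. Each source parameter lies within $\ell_1$-distance $h$ of the target. Put $N=n_T+Kn_S$ and

$$
\epsilon_T=\sqrt{\frac{\log p}{n_T}},\qquad \epsilon_S=\sqrt{\frac{\log p}{n_S}},\qquad \epsilon_N=\sqrt{\frac{\log p}{N}}.
$$

The benchmark for the squared error is the lower bound of Li et al. (2022) and Tian and Feng (2023),

$$
\Psi_0=s\epsilon_N^2+\big(h^2\wedge h\epsilon_T\wedge s\epsilon_T^2\big).
$$

He et al. (2026) study this problem for general M-estimation, where each task may have its own loss. When $n_S>n_T\gg Ks\log p$, their estimator TransMission attains $\Psi_0$ with $h^2$ replaced by $C_\Sigma^2h^2$. The factor $C_\Sigma$ measures differences between the Hessians of the tasks. Their analysis bounds the curvature of every loss from both sides, and they leave open whether these bounds can be weakened.

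The upper bound on curvature looks dispensable. Single-task estimation does not use it, and a more sharply curved loss seems only to pin down its minimizer better. We show that, for transfer, it affects what any estimator can achieve.

### 1.1 Contribution of this paper

Let $L_S$ and $L_T$ be the restricted smoothness constants of the sources and the target, with strong convexity normalized to one. Define

$$
r^2=s\epsilon_N^2+\big(h\epsilon_S\wedge L_Sh^2\big), \tag{1}
$$

$$
\Psi=s\epsilon_T^2\wedge\Big[r^2+\big(h^2\wedge h\epsilon_T\big)+\big(h^2\wedge L_Tr^2\wedge\sqrt s\,\epsilon_T r\big)\Big]. \tag{2}
$$

Suppose that $p$ is large, $2\le s\le p^{1-\eta}$, $K\le p$, $L_S,L_T\ge2$ and $n_S\wedge n_T\gtrsim s\log p$. We prove that $\Psi$ is the minimax rate over the M-estimation class.

The lower bound holds even if the estimator knows the losses and all class parameters. Its new components are the second term of (1) and the last term of (2). Within the sample-size regime of He et al. (2026), they can raise the error above $\Psi_0$ by the factors $L_S\wedge\sqrt{K/s}$ and $L_T\wedge s^{1/3}$, respectively.

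The matching upper bound is a new analysis of TransMission with a different tuning. For bounded smoothness constants and $n_S\ge n_T$, it removes $C_\Sigma$ from the rate and the factor $K$ from the sample-size condition. The lower bound shows that the ordering $n_S\gtrsim n_T$ cannot in general be dropped as well.

Finally, we realize both new terms, without their logarithms, in misspecified median regression under explicit sample-size conditions.

### 1.2 Related Work

The closest work is He et al. (2026), from which we take the model class and the estimator. Earlier methods that tolerate covariate shift include He et al. (2024) and Li et al. (2024). Our upper bound uses the weighted average of the fitted parameters, which is the first-step estimator of He et al. (2024).

The bound $\Psi_0$ was derived in correctly specified linear and generalized linear models. Bai et al. (2024) give a counterpart for quantile regression, assuming linear conditional quantiles and bounded conditional densities. Lim and Kolar (2026) treat multi-output regression. Chakraborty and Maity (2026) prove lower bounds caused by not knowing the source biases. Our obstruction persists when $h$ is known.

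In optimization, Hendrickx and Rabbat (2020) and Zamani et al. (2024) study how far the minimizer of a sum can lie from the minimizers of its summands. The sharp inflation is of order $\sqrt L$. Zamani et al. also bound the squared displacement by a gradient bound times a distance. These are deterministic analogues of the second term in (1). They concern the pooled minimizer and do not restrict other estimators.

Our proofs use three standard ideas: smooth convex interpolation (Taylor et al., 2017), random binning (Wyner, 1975), and second-moment bounds for mixtures (Ingster and Suslina, 2003). We prove the versions we need.

### 1.3 Organization and Notation

Section 2 defines the model class. Sections 3 and 4 give the lower and upper bounds, Section 5 treats median regression, and Section 6 concludes. All proofs are in the appendix.

We write $a\wedge b$ and $a\vee b$ for the minimum and maximum, $e_1$ for the first basis vector, and TV for total variation distance. Constants in $\lesssim$ and $\asymp$ are absolute, except that those in Theorem 3 and its proof may depend on $\eta$.

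## 2. Preliminaries

Task $k\in\{0,\dots,K\}$ supplies $n_k$ i.i.d. observations, with $n_0=n_T$ and $n_k=n_S$ for $k\ge1$. The samples are independent. Each task has a loss $\ell^{(k)}(z;\beta)$ that is convex and differentiable in $\beta$. Its sample average is $\mathcal L^{(k)}$ and its population minimizer is $\beta_*^{(k)}$. The parameters belong to

$$
\Theta(s,h)=\Big\{\|\beta_*^{(0)}\|_0\le s,\ \ \max_{k}\|\beta_*^{(k)}-\beta_*^{(0)}\|_1\le h\Big\},\qquad h>0.
$$

We use the two assumptions of He et al. (2026), with normalized constants and one failure probability for all tasks. Let $(\epsilon_k,L_k)$ equal $(\epsilon_T,L_T)$ for $k=0$ and $(\epsilon_S,L_S)$ otherwise. Throughout, $L_S,L_T\in[2,\infty]$ and $\tau\ge0$.

**Assumption 1 (Restricted curvature).** *With probability at least $1-1/p$, for all $k$ and all $\beta,\Delta\in\mathbb R^p$,*

$$
\|\Delta\|_2^2-\tau\epsilon_k^2\|\Delta\|_1^2
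\le\big\langle\nabla\mathcal L^{(k)}(\beta+\Delta)-\nabla\mathcal L^{(k)}(\beta),\Delta\big\rangle
\le L_k\big(\|\Delta\|_2^2+\tau\epsilon_k^2\|\Delta\|_1^2\big).
$$

*When $L_k=\infty$, the second inequality is omitted.*

**Assumption 2 (Gradient noise).** *For all $k$, $j$ and $\theta\in\mathbb R$,*

$$
\mathbb E\exp\{\theta\,\nabla_j\ell^{(k)}(z;\beta_*^{(k)})\}\le e^{\theta^2/2}.
$$

## 3. The Limits of Parameter Transfer

### 3.1 Minimax Lower Bound

**Theorem 3.** *For each $\eta\in(0,1)$ there are $c,p_0>0$ with the following property. Let $p\ge p_0$, $2\le s\le p^{1-\eta}$, $1\le K\le p$, $n_S,n_T\ge1$, $h>0$ and $L_S,L_T\in[2,\infty]$. There are fixed losses and a finite family $\mathcal P$ of data distributions, with parameters in $\Theta(s,h)$ and satisfying Assumptions 1 and 2 with $\tau=0$, such that*

$$
\inf_{\hat\beta}\max_{P\in\mathcal P}P\Big(\|\hat\beta-\beta_*^{(0)}\|_2^2\ge c\Psi\Big)\ge\frac13 .
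$$

*If $L_S\ge N/n_S$, every gradient $\nabla\ell^{(k)}(z;\beta_*^{(k)})$ can be taken to have law $\mathrm N(0,I_p)$.*

The last statement covers $L_S=\infty$. It also covers every $L_S\ge2$ when $K=1$ and $n_S\ge n_T$. So assuming independent Gaussian gradient coordinates does not restore the rate $\Psi_0$.

### 3.2 Understanding the Role of Smoothness

The following informal argument explains the new terms. Suppose that tilting a loss by a linear term $au$, with $u$ a unit vector, moves its minimizer by $bu+y$, where $y\perp u$. Strong convexity requires $\|y\|_2^2\le ab$, and $L$-smoothness requires $a\le Lb$. An undetectable tilt may therefore produce a sideways displacement with

$$
\|y\|_2^2\asymp ab\wedge Lb^2 .
$$

We use this effect twice.

In a source, $bu$ is the contrast and $y$ is a change in the target parameter. Different sources use different random directions $u$ but share the same $y$. The tilts are then undetectable even from all sources together, while the common displacement does not average out. This gives the second term of (1).

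In the target, $bu$ is the uncertainty of size $r$ left by the sources, and the undetectable tilt has size $a\asymp\sqrt s\,\epsilon_T$. We put $y$ on one coordinate, where the contrasts can cancel it if $\|y\|_2\lesssim h$. This gives the last term of (2).

## 4. Attaining the Limit With a Fused Regularizer

### 4.1 Theoretical Guarantee

Let $\hat\beta_T$ minimize $\mathcal L^{(0)}(\beta)+\lambda_T\|\beta\|_1$. The TransMission program of He et al. (2026) is

$$
\min_{\beta^{(0)}\in\mathcal C_T,\ \beta^{(1)},\dots,\beta^{(K)}}\ \sum_{k=0}^K\frac{n_k}N\mathcal L^{(k)}(\beta^{(k)})+\lambda_0\|\beta^{(0)}\|_1+\lambda_1\sum_{k=1}^K\|\beta^{(k)}-\beta^{(0)}\|_1, \tag{3}
$$

where $\mathcal C_T=\{\beta:\|\nabla\mathcal L^{(0)}(\beta)\|_\infty\le\lambda_T,\ \|\beta\|_1\le\|\hat\beta_T\|_1+\kappa_T\}$.

**Theorem 4.** *Suppose Assumptions 1 and 2 hold, the parameters lie in $\Theta(s,h)$, $p\ge3$, $K\le p$ and $n_S\wedge n_T\ge144\tau s\log p$. Put $\rho=r\vee(h/\sqrt s)$ and choose*

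$$
\lambda_T=6\epsilon_T,\qquad\kappa_T=24s\lambda_T,\qquad\lambda_0=\frac{6\rho}{\sqrt s},\qquad\lambda_1=\frac{n_S}N\Big(6\epsilon_S\vee\frac{48\rho^2}h\Big).
$$

*With probability at least $1-2/p$, every global solution of (3) satisfies $\|\hat\beta^{(0)}-\beta_*^{(0)}\|_2^2\le C\Psi$, where $C$ is an absolute constant.*

Like the tuning of He et al. (2026), ours uses $s$ and $h$. It also uses $L_S$, but not $L_T$. The set $\mathcal C_T$ need not be convex, and we make no claim about computing a global solution.

### 4.2 Comparison With the Known Rate

Under the conditions of both theorems, $\Psi$ is the minimax rate. The next result compares it with $\Psi_0$.

**Corollary 5.** *If $n_S\ge n_T$, then $\Psi_0\lesssim\Psi\lesssim(L_S\vee L_T)\Psi_0$. In addition:*

1. *If $K=1$, $n_S\asymp s^{2/3}n_T$ and $h=s^{1/3}\epsilon_T$, then $\Psi/\Psi_0\asymp L_T\wedge s^{1/3}$ for every $L_S$.*
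2. *If $n_S=n_T$, $K\ge s$ and $h=\sqrt s\,\epsilon_N$, then $\Psi/\Psi_0\asymp L_S\wedge\sqrt{K/s}$ for every $L_T$.*
3. *If $n_T=sn_S$, $K\ge s^{3/2}$ and $h=\epsilon_S$, then $\Psi=s\epsilon_T^2\asymp\sqrt s\,\Psi_0$, even for $L_S=L_T=2$.*

Parts 1 and 2 show that neither smoothness condition can be dropped, and that linear dependence on each constant is sharp. Part 3 shows that small sources can be useless for well-conditioned losses, even where $\Psi_0$ suggests a polynomial gain.

Table 1 shows the effect of removing smoothness altogether.

| Range of $x=h/\epsilon_T$ | $L_S,L_T$ bounded | $L_S=L_T=\infty$ |
|---|---|---|
| $\sqrt{s/K}\le x\le1$ | $x^2$ | $x$ |
| $1\le x\le s^{1/3}$ | $x$ | $x^2$ |
| $s^{1/3}\le x\le s$ | $x$ | $\sqrt{sx}$ |
| $x\ge s$ | $s$ | $s$ |

Table 1: Order of $\Psi/\epsilon_T^2$ when $n_S=n_T$ and $K\ge s$.

## 5. An Example in Median Regression

The losses in Theorem 3 are constructed for the proof. Both effects also arise for the absolute loss $|y-x^\top\beta|$.

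**Proposition 6.** *Let $s\ge2$, $p\ge(K+1)s$, $n_S\ge n_T\ge s^2$, $n_S\ge K^2s$ and $0<h\le s/\sqrt{n_S}$. Put $r_0^2=s/N+h/\sqrt{n_S}$, and let every task use the absolute loss. There is a finite family $\mathcal P$ of data distributions, with $(x,y)\in[-1,1]^{p+1}$ and parameters in $\Theta(s,h)$, such that*

$$
\inf_{\hat\beta}\max_{P\in\mathcal P}P\Big(\|\hat\beta-\beta_*^{(0)}\|_2^2\ge c\Big[r_0^2+\big(h^2\wedge r_0\sqrt{s/n_T}\big)\Big]\Big)\ge\frac13
$$

*for an absolute $c>0$. Every population loss is $1/3$-strongly convex on the unit $\ell_1$-ball, and its minimizer has $\ell_1$-norm at most $1/5$.*

Take the sample sizes of parts 1 and 2 of Corollary 5, large enough for the proposition, and omit the factor $\sqrt{\log p}$ from $h$. The bound then exceeds $\Psi_0$ by factors of order at least $s^{1/3}/\log p$ and $\sqrt{K/s}/\log p$, respectively.

The absolute loss is not differentiable, so this example lies outside the formal class of Section 2. Its distributions have atoms and do not follow a linear conditional median model with bounded density. There is thus no conflict with Bai et al. (2024).

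## 6. Conclusion and Future Work

Under the stated growth conditions, (2) is the minimax rate of parameter transfer for convex M-estimation, and TransMission attains it. For bounded smoothness constants, the guarantee of He et al. (2026) can be freed of $C_\Sigma$ and of the factor $K$ in the sample-size condition. Neither smoothness assumption can be removed at the same rate.

Our lower bounds are worst-case statements over losses or over misspecified distributions. They are not claims about correctly specified generalized linear models. When $L_S<N/n_S$, one of our constructions uses correlated gradient coordinates, as Assumption 2 permits. We have not determined the exact rate for isotropic noise in that range.

## Appendix A. Proof of Theorems and Propositions

Write $\mathsf S(P\|P_0)=\int(dP/dP_0)^2\,dP_0$. This quantity is multiplicative over product laws, and $\mathrm{TV}(P,P_0)\le\frac12\sqrt{\mathsf S(P\|P_0)-1}$.

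### A.1 Proof of Theorem 3

We use three lemmas, proved in Appendix A.5. The first produces many sideways displacements from one loss.

**Lemma 7.** *Let $u_1,\dots,u_M$ be unit vectors with $\langle u_i,u_j\rangle\le1/2$ for $i\ne j$. Let $y_1,\dots,y_M$ be orthogonal to all the $u_j$. Suppose $b>0$, $1\le\Lambda<\infty$ and $32\max_i\|y_i\|_2^2\le\Lambda b^2$. Then there is a $1$-strongly convex function $F$ with $(1+\Lambda)$-Lipschitz gradient such that*

$$
\nabla F(y_i+bu_i)=(1+\Lambda/2)\,b\,u_i\qquad\text{for all }i.
$$

The second supplies sparse directions that are hard to distinguish.

**Lemma 8.** *Let $q\ge2$ and $m,d\ge1$ be integers. On any $mdq^4$ coordinates there is a set $\mathcal U(m,d)$ of $q^m$ unit vectors, each $md$-sparse, with pairwise inner products at most $1/2$. There is also a covariance matrix $\Gamma$ with unit diagonal, equal to the identity if $d=1$, such that*

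$$
\mathsf S\big(\mathrm N(au,\Gamma)^{\otimes n}\,\big\|\,\mathrm N(0,\Gamma)^{\otimes n}\big)=\exp(na^2/d)\qquad\text{for }u\in\mathcal U(m,d),\ a\in\mathbb R.
$$

The third shows that neither an index nor a suitable label of it can be recovered.

**Lemma 9.** *Suppose $\mathsf S(P_i\|P_0)\le B$ for $i=1,\dots,M$.*

1. *For disjoint events $E_i$, we have $M^{-1}\sum_iP_i(E_i)\le\sqrt{B/M}$.*
2. *If $G$ divides $M$, the indices can be split into $G$ equal classes so that each class's uniform mixture is within total variation $\frac G2\sqrt{B/M}$ of $M^{-1}\sum_iP_i$.*

**Setup.** Put

$$
q=2\lfloor p^{\eta/5}/2\rfloor,\qquad c_0=\sqrt{\eta/48},\qquad R=4+\lceil48/\eta\rceil .
$$

Take $p$ so large that $q\ge p^{\eta/6}$, $1+(R+1)sq^4\le p$ and $q^{-1/4}+1/p\le1/6$. Then $p^{4c_0^2}\le q^{1/2}$. Note also that $c_0<1/2$.

All our models have the form

$$
\ell^{(k)}(z;\beta)=F_k(\beta)-\langle z,\beta\rangle,\qquad z\sim\mathrm N\big(\nabla F_k(\beta_*^{(k)}),\Gamma\big).
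$$

Here $F_k$ is $1$-strongly convex with $L_k$-Lipschitz gradient, and $\Gamma$ has unit diagonal. The population minimizer is $\beta_*^{(k)}$, and Assumptions 1 and 2 hold with $\tau=0$. All sources share one function $F_S$.

We reserve the first coordinate and place $\mathcal V=\mathcal U(m,d)$, with $\sigma=md\le s$, on other coordinates. One case also uses a set $\mathcal U$, of sparsity at most $Rs$, on further coordinates. The matrix $\Gamma$ is block diagonal. It is given by Lemma 8 on these sets of coordinates and is the identity elsewhere.

**Step 1: the sources.** Call $t>0$ *concealed* if we can choose $F_S$ and, for each $v\in\mathcal V$, a finitely supported prior on the source parameters, with two properties:

- Every source parameter is within $\ell_1$-distance $h/2$ of $tv$.
- The marginal law of all source data is within total variation $1/p$ of a law $Q_v$, where $\mathsf S(Q_v\|Q_0)\le p^{c_0^2m}$ for some $Q_0$ not depending on $v$.

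We give three sufficient conditions.

*(a) Any $t\le c_0\sqrt\sigma\,\epsilon_N$ is concealed.* Take $F_S=\frac12\|\cdot\|_2^2$ and set every source parameter to $tv$. The second moment is $\exp(Kn_St^2/d)\le p^{c_0^2m}$.

*(b) Any $t\le c_0h/\sqrt\sigma$ is concealed.* Take the same $F_S$ and set every source parameter to zero.

*(c) Let $\sigma'=Rmd'$ for an integer $d'\ge1$, and suppose $h/\epsilon_S\le\sigma'\le Rs$. Then $t$ is concealed whenever*

$$
t^2\le\frac{c_0^2}{64}\Big(\frac{L_Sh^2}{\sigma'}\wedge h\epsilon_S\Big). \tag{A.1}
$$

To prove (c), let $\mathcal U=\mathcal U(Rm,d')$ and set

$$
b=\frac{c_0h}{\sqrt{\sigma'}},\qquad\Lambda=\frac{L_S}2\wedge\frac{\sigma'\epsilon_S}h,\qquad a=(1+\Lambda/2)b.
$$

Then $\Lambda\ge1$, $1+\Lambda\le L_S$, $32t^2\le\Lambda b^2$ and $a\le\frac32\Lambda b\le\frac32c_0\sqrt{\sigma'}\,\epsilon_S$.

By Lemma 8, the $q^{Rm}$ laws $\mathrm N(au,\Gamma)^{\otimes n_S}$, $u\in\mathcal U$, have second moments at most $p^{9c_0^2Rm/4}\le q^{Rm/2}$. Apply Lemma 9(2) with $G=q^m$. It splits $\mathcal U$ into classes $\mathcal U_v$, $v\in\mathcal V$, whose mixtures are within total variation

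$$
q^{m-Rm/4}\le q^{-12/\eta}\le p^{-2}
$$

of a single law $\bar Q$.

Now apply Lemma 7 with $y_u=tv$ for $u\in\mathcal U_v$. It gives $F_S$ with $\nabla F_S(tv+bu)=au$ for all such pairs. Given $v$, let each source independently draw $u$ uniformly from $\mathcal U_v$ and use the parameter $tv+bu$. We have $\|bu\|_1\le c_0h\le h/2$. Since $K\le p$, the law of the source data is within $1/p$ of $\bar Q^{\otimes K}$. Taking $Q_v=Q_0=\bar Q^{\otimes K}$ proves (c).

**Step 2: the target.** Let $t\le c_0\sqrt\sigma\,\epsilon_T$ be concealed. For $0\le a\le\frac32c_0\sqrt\sigma\,\epsilon_T$, define $P_v=\mathrm N(av,\Gamma)^{\otimes n_T}\otimes Q_v$ and $P_0=\mathrm N(0,\Gamma)^{\otimes n_T}\otimes Q_0$. Then

$$
\mathsf S(P_v\|P_0)\le p^{13c_0^2m/4}\le q^{m/2}.
$$

Thus Lemma 9 applies to these laws with $\sqrt{B/M}\le q^{-1/4}$. We draw two conclusions.

First take $F_0=\frac12\|\cdot\|_2^2$ and $\beta_*^{(0)}=tv$, so that $a=t$. The open balls of radius $t/2$ around the points $tv$ are disjoint. By Lemma 9(1), an estimator lands in the correct ball with average probability at most $q^{-1/4}+1/p\le1/6$. Hence, under some member of the family, its squared error is at least

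$$
t^2/4 \tag{A.2}
$$

with probability at least $1/3$.

Next suppose $\sigma=s-1$, and set

$$
\Lambda=\frac{L_T}2\wedge\frac{c_0\sqrt\sigma\,\epsilon_T}t,\qquad A^2=\frac{h^2}4\wedge\frac{\Lambda t^2}{32},\qquad a=(1+\Lambda/2)t.
$$

Again $\Lambda\ge1$, $1+\Lambda\le L_T$, and $a$ is in the permitted range. Since $q$ is even, Lemma 9(2) applies with $G=2$. It gives signs $\omega_v\in\{\pm1\}$ for which the two class mixtures of the $P_v$ are within $2q^{-1/4}$ of each other. Lemma 7 then gives $F_0$ with

$$
\nabla F_0(\omega_vAe_1+tv)=av\qquad\text{for all }v\in\mathcal V.
$$

Take $\beta_*^{(0)}=\omega_vAe_1+tv$. This vector is $s$-sparse, and every contrast has $\ell_1$-norm at most $A+h/2\le h$.

The actual data mixtures for the two signs are within total variation $2q^{-1/4}+2/p\le1/3$. Every test of the sign therefore errs with probability at least $1/3$ under some member of the family. Apply this to the sign of an estimator's first coordinate. With that probability, the squared error is at least

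$$
A^2\gtrsim h^2\wedge L_Tt^2\wedge\sqrt s\,\epsilon_Tt. \tag{A.3}
$$

**Step 3: choosing the parameters.** Put

$$
r_N^2=s\epsilon_N^2,\qquad r_S^2=h\epsilon_S\wedge L_Sh^2,\qquad T_0=h^2\wedge h\epsilon_T\wedge s\epsilon_T^2.
$$

For $x>0$, let $\bar x=x\wedge\sqrt s\,\epsilon_T$ and

$$
T(x)=\bar x^2\vee\big(h^2\wedge L_T\bar x^2\wedge\sqrt s\,\epsilon_T\bar x\big).
$$

By (2), $\Psi\le T_0+4T(r_N\vee r_S)$. It suffices to prove each of the two lower bounds and use the model for the larger one.

For $T_0$, use (b) with $d=1$, $m=\sigma=s\wedge\lceil h/\epsilon_T\rceil$ and $t=c_0\big((h/\sqrt\sigma)\wedge\sqrt\sigma\,\epsilon_T\big)$. Then $t^2\ge c_0^2T_0/2$, and (A.2) applies.

If $r_N\ge r_S$, use (a) with $d=1$, $m=s-1$ and $t=c_0\sqrt{s-1}\,\epsilon_N$. Then (A.2) and (A.3) give a constant multiple of $T(r_N)$.

Suppose now that $r_S>r_N$. If $h>s\epsilon_S$, then $r_S\le h/\sqrt s$, so $T(r_S)\le T_0$ and we are done. If $h\le s\epsilon_S$, use (c) with one of the following choices.

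- In general, take $m=1$, $d=s-1$ and $d'=\lceil h/\epsilon_S\rceil$.
- If $L_S\ge N/n_S$, take instead $m=s-1$ and $d=d'=1$. Here $r_S>r_N$ implies $s<(N/n_S)h/\epsilon_S\le L_Sh/\epsilon_S$.

In both cases $h/\epsilon_S\le\sigma'\le Rs$ and $\sigma'\le R(1+L_Sh/\epsilon_S)$. It follows that $L_Sh^2/\sigma'\ge r_S^2/(2R)$. So a small constant multiple $t$ of $\bar r_S$ satisfies both (A.1) and $t\le c_0\sqrt\sigma\,\epsilon_T$. Then (A.2) and (A.3) give a constant multiple of $T(r_S)$.

When $L_S\ge N/n_S$, every construction used has block length one, so $\Gamma=I_p$. ∎

### A.2 Proof of Theorem 4

Let $\pi_k=n_k/N$ and $\xi_k=\nabla\mathcal L^{(k)}(\beta_*^{(k)})$, and let $I$ be the support of $\beta_*^{(0)}$. By Assumption 2, the bounds

$$
\|\xi_k\|_\infty\le3\epsilon_k\ \text{ for all }k,\qquad\Big\|\sum_k\pi_k\xi_k\Big\|_\infty\le3\epsilon_N
$$

fail with probability at most $2(K+2)p^{-7/2}\le1/p$. We work on the event where these bounds and the inequalities of Assumption 1 hold.

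Define

$$
\mathcal D_k(w)=\mathcal L^{(k)}(\beta_*^{(k)}+w)-\mathcal L^{(k)}(\beta_*^{(k)})-\langle\xi_k,w\rangle\ge0.
$$

We have $\tau\epsilon_k^2\le1/(144s)$. Integrating Assumption 1 along a segment gives

$$
\|w\|_2^2-\frac{\|w\|_1^2}{144s}\le2\mathcal D_k(w)\le L_k\Big(\|w\|_2^2+\frac{\|w\|_1^2}{144s}\Big). \tag{A.4}
$$

**Step 1: the constraint.** This step follows Negahban et al. (2012) and He et al. (2026). Let $u=\hat\beta_T-\beta_*^{(0)}$. The optimality condition for $\hat\beta_T$ gives

$$
0\le\langle\nabla\mathcal D_0(u),u\rangle\le\frac{\lambda_T}2\big(3\|u_I\|_1-\|u_{I^c}\|_1\big).
$$

Thus $\|u\|_1\le4\sqrt s\|u\|_2$. Assumption 1 then gives $\|u\|_2\le3\sqrt s\lambda_T$, so $\|u\|_1\le12s\lambda_T$. In particular, $\beta_*^{(0)}\in\mathcal C_T$.

Let $\Delta=\hat\beta^{(0)}-\beta_*^{(0)}$. Since $\hat\beta^{(0)}\in\mathcal C_T$, we have $\|\nabla\mathcal D_0(\Delta)\|_\infty\le9\epsilon_T$ and

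$$
\|\Delta\|_1\le2\sqrt s\|\Delta\|_2+36s\lambda_T,\qquad\|\Delta\|_2^2\le9\epsilon_T\|\Delta\|_1+\frac{\|\Delta\|_1^2}{144s}.
$$

Substituting the second inequality into the first gives $\|\Delta\|_1\lesssim s\epsilon_T$. Hence

$$
\|\Delta\|_2^2\lesssim\epsilon_T\|\Delta\|_1\lesssim s\epsilon_T^2. \tag{A.5}
$$

**Step 2: two comparisons.** For $0\le k\le K$, write

$$
\delta_k=\beta_*^{(k)}-\beta_*^{(0)},\qquad\hat\delta_k=\hat\beta^{(k)}-\hat\beta^{(0)},\qquad w_k=\Delta+\hat\delta_k-\delta_k.
$$

Set $\bar w=\sum_k\pi_kw_k$, $\bar{\mathcal D}=\sum_k\pi_k\mathcal D_k(w_k)$, $H=\sum_k\pi_k\|\hat\delta_k\|_1$ and $\lambda_S=N\lambda_1/n_S$.

For $\theta\in\{0,1\}$, compare the solution with the feasible point $\beta^{(k)}=\beta_*^{(0)}+\theta\delta_k$. The linear noise terms of the two objective values differ by

$$
\Big|\sum_k\pi_k\langle\xi_k,\Delta+\hat\delta_k-\theta\delta_k\rangle\Big|\le\frac{\lambda_0}2\|\Delta\|_1+\frac{\lambda_S}2(H+\theta h).
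$$

Also $\|\beta_*^{(0)}\|_1-\|\hat\beta^{(0)}\|_1\le2\|\Delta_I\|_1-\|\Delta\|_1$, and (A.4) gives $\mathcal D_k(-\delta_k)\le L_Sh^2$. Taking the better value of $\theta$ yields

$$
\bar{\mathcal D}+\frac{\lambda_0}2\|\Delta\|_1+\frac{\lambda_S}2H
\le2\lambda_0\|\Delta_I\|_1+\Big(\frac32\lambda_Sh\wedge L_Sh^2\Big)
\le2\lambda_0\|\Delta_I\|_1+72\rho^2 .
$$

Now $\|\Delta-\bar w\|_1\le H+h$, so $\|\Delta_I\|_1\le\sqrt s\|\bar w\|_2+H+h$. Since $h\le\sqrt s\rho$, we have $\lambda_S\ge8\lambda_0$ and $2\lambda_0h\le12\rho^2$. With $W=\|\bar w\|_2+7\rho$, it follows that

$$
\bar{\mathcal D}+\frac{3\rho}{\sqrt s}\|\Delta\|_1+\frac{12\rho^2}hH\le12\rho W. \tag{A.6}
$$

In particular, $\sum_k\pi_k\|w_k\|_1\le\|\Delta\|_1+H+h\le6\sqrt sW$.

We take square roots in (A.4) before averaging over tasks, which avoids a factor $K$:

$$
\|\bar w\|_2\le\sum_k\pi_k\Big(\sqrt{2\mathcal D_k(w_k)}+\frac{\|w_k\|_1}{12\sqrt s}\Big)\le\sqrt{24\rho W}+\frac W2 .
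$$

This implies $W\le124\rho$. Returning to (A.6), we obtain

$$
\|\bar w\|_2\lesssim\rho,\qquad\|\Delta-\bar w\|_1\lesssim h,\qquad\|\Delta\|_1+\|\bar w\|_1\lesssim\sqrt s\rho. \tag{A.7}
$$

**Step 3: the error.** Convexity gives $\mathcal D_0(\Delta)\le\mathcal D_0(\bar w)+9\epsilon_T\|\Delta-\bar w\|_1$. With (A.4) and (A.7), this yields $\|\Delta\|_2^2\lesssim h\epsilon_T+L_T\rho^2$. Combining this with (A.5) and (A.7),

$$
\|\Delta\|_2^2\lesssim\min\big\{s\epsilon_T^2,\ \rho^2+h^2,\ \sqrt s\,\epsilon_T\rho,\ h\epsilon_T+L_T\rho^2\big\}.
$$

If $\rho=r$, the minimum is at most $\Psi$, because $a\wedge(b+c)\le(a\wedge b)+(a\wedge c)$ for nonnegative numbers. If $\rho=h/\sqrt s$, it is at most $2(h^2\wedge h\epsilon_T\wedge s\epsilon_T^2)\le2\Psi$. ∎

### A.3 Proof of Corollary 5

Each summand of $\Psi_0$ is at most $\Psi$. If $n_S\ge n_T$, then

$$
h\epsilon_S\wedge L_Sh^2\le L_S(h^2\wedge h\epsilon_T),\qquad h^2\wedge L_Tr^2\le L_T\big[s\epsilon_N^2+(h^2\wedge h\epsilon_T)\big].
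$$

These inequalities prove the first statement. The three parts follow by substitution in (2):

1. Here $r^2\asymp\Psi_0\asymp s^{1/3}\epsilon_T^2$ and $h^2\asymp\sqrt s\,\epsilon_Tr\asymp s^{2/3}\epsilon_T^2$.
2. Here $\Psi_0\asymp h^2$ and $\Psi\asymp r^2\asymp h^2(L_S\wedge\sqrt{K/s})$.
3. Here $r^2\ge\epsilon_S^2=s\epsilon_T^2$ and $\Psi_0\asymp\epsilon_S^2/\sqrt s$. ∎

### A.4 Proof of Proposition 6

Let $\sigma=s-1$. A *block vector* is a unit vector with $\sigma$ entries equal to $\sigma^{-1/2}$.

**One task.** A task is specified by block vectors $u_1,\dots,u_J$ with disjoint supports, a vector $\mu=\sum_j\mu_ju_j$ with $|\mu_j|\le\sqrt\sigma$, and optionally a *kink* $(g,b)$. We require that the support of $g$ be disjoint from the blocks, and that

$$
0<b\le\|g\|_2,\qquad\gamma:=3\|g\|_2^2/b\le1/J.
$$

Put $f_j=u_j-g/\gamma$, so that $\|f_j\|_\infty\le1$. An observation has one of three equally likely types:

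1. $x$ is uniform on $\{\pm1\}^p$, and $y$ is independent and uniform on $[-1,1]$.
2. $x=\sqrt\sigma\sum_j\zeta_ju_j$ and $y=1$, where the $\zeta_j$ are independent signs with means $\mu_j/\sqrt\sigma$.
3. $x=f_j$ with $j$ uniform, and $y=\pm2b/3$ with an independent fair sign. Without a kink, $(x,y)=(0,0)$.

On the unit $\ell_1$-ball, three times the population loss equals a constant plus

$$
\frac12\|\beta\|_2^2-\langle\mu,\beta\rangle+\frac1J\sum_j\Big(|\langle f_j,\beta\rangle|\vee\frac{2b}3\Big),
$$

where the last term is absent without a kink. This proves the strong convexity claim. By convexity, a stationary point in the interior of the ball is the unique global minimizer.

If $\mu=0$, the point $0$ is stationary. Without a kink, $\mu$ is stationary. With a kink and $\mu=(b+\gamma)u_j$, the point $\beta=g+bu_j$ is stationary. Indeed, $\langle f_j,\beta\rangle=2b/3$ and $\langle f_i,\beta\rangle=-b/3$ for $i\ne j$. Since $\gamma\le1/J$, the subdifferential contains $\beta-\mu+\gamma f_j=0$.

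**Two hypotheses.** Choose block vectors $v,u_1,\dots,u_K$ with disjoint supports that avoid the first coordinate, and let $c_1=1/10$. The two hypotheses use the same blocks and kinks. Under the null, $\mu=0$ in every task, so all parameters vanish. Under the alternative, the sources are as follows.

- If $s/N\ge h/\sqrt{n_S}$, put $t=c_1\sqrt{s/N}$. Each source uses the single block $v$, no kink, and $\mu=tv$.
- Otherwise put $t=c_1(h/\sqrt{n_S})^{1/2}$ and $b=c_1h/\sqrt s\le t$. Each source uses the blocks $u_1,\dots,u_K$ and the kink $(tv,b)$, for which $\gamma=3c_1\sqrt{s/n_S}\le1/K$. Independently of the others, it draws $j$ uniformly and uses $\mu=(b+\gamma)u_j$. Its parameter is $tv+bu_j$.

In both cases $t\asymp r_0$ and $t\le c_1\sqrt{s/n_S}\le c_1\sqrt{s/n_T}$.

The target uses the single block $v$. Put $A^2=(h^2/4)\wedge(c_1t\sqrt{s/n_T})$. If $A<t$, use no kink and $\mu=tv$. Otherwise use the kink $(Ae_1,t)$, for which $\gamma\le3c_1\sqrt{s/n_T}\le1$, and $\mu=(t+\gamma)v$. The target parameter is $tv$ in the first case and $Ae_1+tv$ in the second, so its norm is at least $A\vee t$.

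Since $n_S\ge n_T\ge s^2$, every parameter has $\ell_1$-norm at most $2c_1$. Every contrast has $\ell_1$-norm at most $A+c_1h\le h$.

**Indistinguishability.** We may reveal the type of each observation. Only type 2 depends on $\mu$. Let $\phi_j$ be the one-observation likelihood ratio when $\zeta_j$ has mean $\nu$ and the other signs are fair. Under the null,

$$
\mathbb E[\phi_i\phi_j]=1+\tfrac13\nu^2\,\mathbf 1\{i=j\}.
$$

For the target, $\nu\le6c_1/\sqrt{n_T}$, so its second moment is at most $e^{12c_1^2}$. In the first source construction, $\nu\le6c_1/\sqrt N$, and the same bound holds for all sources together. In the second, $\nu\le6c_1/\sqrt{n_S}$, and the second moment of all sources together is at most

$$
\Big(1+\frac{e^{12c_1^2}-1}K\Big)^K\le\exp\big(e^{12c_1^2}-1\big).
$$

The total second moment is below $1.3$, so the null and the alternative mixture are within total variation $1/3$. By the two-point testing bound, every estimator has error at least $(A\vee t)/2$ with probability at least $1/3$ under some member of the family. ∎

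### A.5 Proof of Lemmas

**Proof of Lemma 7.** Put $x_i=y_i+bu_i$ and $g_i=(\Lambda b/2)u_i-y_i$. Let $\mathcal Q$ be the convex hull of the $g_i$, and define

$$
F(x)=\frac12\|x\|_2^2+\max_{g\in\mathcal Q}\Big\{\langle g,x\rangle-\frac{\|g\|_2^2}{2\Lambda}\Big\}.
$$

The second term is convex in $x$, and its unique maximizer is the Euclidean projection $\Pi_{\mathcal Q}(\Lambda x)$. Thus $F$ is $1$-strongly convex, and $\nabla F(x)=x+\Pi_{\mathcal Q}(\Lambda x)$ is $(1+\Lambda)$-Lipschitz. For $j\ne i$,

$$
\begin{aligned}
\langle\Lambda x_i-g_i,\,g_i-g_j\rangle
&=\frac{\Lambda^2b^2}4\big(1-\langle u_i,u_j\rangle\big)-(\Lambda+1)\langle y_i,y_i-y_j\rangle\\
&\ge\frac{\Lambda^2b^2}8-4\Lambda\max_l\|y_l\|_2^2\ \ge0 .
\end{aligned}
$$

Hence $\Pi_{\mathcal Q}(\Lambda x_i)=g_i$, and $\nabla F(x_i)=x_i+g_i=(1+\Lambda/2)bu_i$. ∎

**Proof of Lemma 8.** Let $J=q^4$. At most $2^mJ^{m/2}$ words in $\{1,\dots,J\}^m$ agree with a given word in at least $m/2$ places. Greedy selection therefore gives at least $(q^2/2)^m\ge q^m$ words, any two of which agree in fewer than $m/2$ places. Keep $q^m$ of them.

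Split the coordinates into $mJ$ blocks of length $d$, indexed by pairs $(i,j)$. To a word $(j_1,\dots,j_m)$, assign the vector equal to $(md)^{-1/2}$ on the blocks $(i,j_i)$ and zero elsewhere. These vectors have the stated sparsity and inner products.

Let $\Gamma$ be block diagonal with all-ones blocks. An observation then amounts to one independent normal variable of unit variance per block. The mean $au$ shifts $m$ of these variables by $a/\sqrt{md}$. Since $\mathsf S(\mathrm N(\theta,1)\|\mathrm N(0,1))=e^{\theta^2}$, the formula follows. ∎

**Proof of Lemma 9.** By Cauchy–Schwarz, $P_i(E_i)\le\sqrt{BP_0(E_i)}$ and $\sum_i\sqrt{P_0(E_i)}\le\sqrt M$. This proves part 1.

For part 2, arrange the indices in $M/G$ rows of length $G$, and permute each row independently and uniformly. Let $\psi_j$ be the average of the likelihood ratios $dP_i/dP_0$ in column $j$, and let $\bar\psi$ be their overall average. Then $\psi_j$ has expectation $\bar\psi$. It is an average of $M/G$ independent elements of $L^2(P_0)$, each of squared norm at most $B$. Therefore

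$$
\mathbb E\sum_{j=1}^G\|\psi_j-\bar\psi\|_{L^2(P_0)}^2\le\frac{G^2B}M .
$$

Some choice of permutations satisfies this bound, and we take its columns as the classes. The total variation distance for class $j$ is at most $\frac12\|\psi_j-\bar\psi\|_{L^2(P_0)}\le\frac G2\sqrt{B/M}$. ∎
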